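\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\TDP}{\mathrm{TDP}}
\newcommand{\ve}{\bm\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Limits of Robust Mutual Fund Selection without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial-sign procedures for selecting skilled mutual funds gain power by downweighting volatile periods, and their theory assumes symmetric errors. This article determines how far that assumption can be relaxed. There are $N$ funds and $T$ periods, with $\log^5N\ll T\ll N$, and a polynomially sparse set of $s\to\infty$ funds is skilled. The factors are observable. The errors share a possibly heavy-tailed volatility, given which they are light-tailed, and the covariance matrix of their conditional mean has bounded eigenvalues. The deciding quantity is $T/\{s\log(N/s)\}$. For normal mean--variance mixtures with no factors and with volatility bounded away from zero and infinity, we compute the limiting worst-case false discovery rate of the spatial-sign procedure SS-BH. It equals the nominal level if and only if this ratio tends to zero, and it equals one if the ratio diverges. In the general model we prove a lower bound for all selection procedures and attain it with one data-driven procedure. This gives the exact limiting minimax risk at all but two signal levels. If the ratio tends to zero, asymmetry costs nothing to first order. If it diverges, volatility weighting improves the selection boundary only through the estimation of the betas.
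\end{abstract}

\section{Introduction}
An investor who screens thousands of mutual funds for positive alpha will find some that were merely lucky. Since \citet{barras}, the usual remedy has been to control the false discovery rate (FDR), for instance by applying the BH procedure of \citet{bh} to least-squares $t$-statistics. Fund returns are heavy-tailed, and such statistics can have low power.

\citet{wang} replaced least squares by a scaled spatial median. The resulting procedure, SS-BH, weights each period by the inverse length of its residual vector. \citet{zhao}, following \citet{feng}, showed that the inverse squared length is best within a class of radial weights. Both theories require symmetric errors. \citet{wang} also report a simulation with skewed errors, and infer that SS-BH remains applicable without symmetry.

The assumption has economic content. Alpha averages a fund's abnormal return over all periods, whereas a spatial median averages it mainly over calm ones. The two differ for a fund that gains in calm markets and loses in turbulent ones. Dependence of the mean on the volatility is the standard source of skewness in normal mean--variance mixtures \citep{bks}, and the way managers earn returns varies with the state of the economy \citep{kacperczyk}. On the other hand, \citet[Theorem 3.3]{minsker} bound the Euclidean distance between the mean and the spatial median through the largest eigenvalue of the covariance matrix. Under weak correlation, therefore, only a limited number of funds can be seriously misjudged. Whether this is enough for selection, and what the best procedure is when it is not, does not seem to have been studied.

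For independent unbiased statistics the limits of sparse multiple testing are known. \citet{arias} located the boundary $\sqrt{2\log(N/s)}$ for $s$ signals among $N$ normal means, and \citet{acr} found the sharp minimax risk over all procedures. For a single parameter, the best compromise between variance and bounded bias follows from convex duality \citep{donoho,armstrong}. We use ideas from both lines of work, together with the Cauchy--Schwarz argument of \citet{minsker}. The new feature here is that all funds share one budget for bias. The budget can be spent on hiding skilled funds or on disguising unskilled ones, and it suffices for about $T/\log N$ funds when there are $T$ periods.

We obtain three results, all under Conditions (A1)--(A4) below, which describe observable factors, a common volatility and bounded asymmetry. Theorem \ref{th1} gives the exact limiting worst-case FDR of SS-BH over a family of normal mixtures with bounded volatility and no factors. The nominal level is kept if and only if $s\gg T/\log N$. Theorem \ref{th2} shows that the same threshold binds every procedure, and bounds from below the fraction of skilled funds that must be missed. It also shows that if only unskilled funds are asymmetric, a skilled fund must clear two hurdles: one of multiplicity $N$ at the efficient variance, and one of multiplicity $T$ at the unweighted variance. Theorem \ref{th3} attains both lower bounds with one procedure, whose FDR tends to zero uniformly over all alphas. Compared with \citet{zhao}, optimality is thus established among all procedures and without symmetry, to first order in the size of the alphas.

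Section \ref{sec2} introduces the model and analyses SS-BH. Section \ref{sec3} gives the lower bound and the procedure that attains it. Section \ref{sec4} evaluates the constants in two examples, and Section \ref{sec5} concludes. All proofs are in the Appendix.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\bar\Phi$ for the standard normal tail function. Put $x_+=\max(x,0)$, $\log_+x=(\log x)_+$ and $L=\log N$. Limits are taken as $N\to\infty$. The positive constants $c$ and $C$ may change from line to line.

\section{The Spatial-Sign Procedure without Symmetry}\label{sec2}
The return of fund $i$ in period $t$ is
\begin{equation}\label{model}
Y_{it}=\alpha_i+\bm\beta_i^\top\bm f_t+\varepsilon_{it},\qquad \varepsilon_{it}=d_iv_tx_{it},\qquad i\le N,\ t\le T.
\end{equation}
Here $\bm f_t\in\mathbb R^p$ is observed, $d_i$ is the scale of fund $i$, and $v_t>0$ is an unobserved common volatility. Write $\ve_t$ and $\bm x_t$ for the vectors in $\mathbb R^N$, and $(v,\bm x)$ for a generic copy of $(v_t,\bm x_t)$. Fund $i$ is skilled if $\alpha_i>0$. The false discovery proportion $\FDP$ is the fraction of selected funds that are unskilled, with $0/0=0$, and $\FDR=\E(\FDP)$. The true discovery proportion $\TDP$ is the fraction of skilled funds that are selected.

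We treat the factors as nonrandom, which amounts to conditioning on factors that are independent of the errors. Let $\bar{\bm f}$ and $\bm\Omega$ be their sample mean and covariance matrix, with divisor $T$, and put
\[
S_T^2=\bar{\bm f}^\top\bm\Omega^{-1}\bar{\bm f},\qquad e_t=\bar{\bm f}^\top\bm\Omega^{-1}(\bm f_t-\bar{\bm f}).
\]
Both are zero if $p=0$. Direct calculation gives
\begin{equation}\label{et}
\sum_te_t=0,\qquad T^{-1}\sum_te_t^2=S_T^2,\qquad T^{-1}\sum_te_t\bm f_t=\bar{\bm f}.
\end{equation}
Fix $K\ge2$, $\Lambda>0$ and the law of $v$. The conditions are as follows.
\begin{itemize}
\item[(A1)] $T=o(N)$ and $L=o(T^{1/5})$. The number $p\ge0$ is fixed, $\|\bm f_t\|\le K$, $\lambda_{\min}(\bm\Omega)\ge1/K$ and $S_T^2\to S^2$.
\item[(A2)] The pairs $(v_t,\bm x_t)$ are i.i.d.\ with $\E(v\bm x)=\bm0$. The variable $v$ is not constant, and $\E v^{-2}+\E v^q<\infty$ for some $q>5/2$. Also $1/K\le d_i\le K$ and $\sum_id_i^2=N$.
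\item[(A3)] For every $i$, $|\E(x_i^2\mid v)-1|\le(L/T)^{1/2}$ and $\E(e^{|x_i|/K}\mid v)\le2$. Moreover, $\E(N^{-1/2}\|\ve_t\|-v_t)^2\le K/T$.
\item[(A4)] The conditional mean $\bm m(v)=\E(v\bm x\mid v)$ satisfies $\|\Cov\{\bm m(v)\}\|\le\Lambda$.
\end{itemize}
Condition (A3) says that $v_t$ accounts for the heavy tails and can be read from the cross-section. Condition (A4) replaces symmetry. If $\bm x$ is symmetric given $v$, then $\bm m=\bm0$. Since $\Cov\{\bm m(v)\}\preceq\Cov(v\bm x)$, (A4) also holds whenever the eigenvalues of $\Cov(v\bm x)$ are at most $\Lambda$, whatever the skewness. No independence across funds is assumed.

Let $s$ be the number of skilled funds, where $s\to\infty$ and $s\le N^\varpi$ for a fixed $\varpi<1$. Define
\begin{equation}\label{lambda}
\delta_N=\sqrt{\frac{2\log(N/s)}{T}},\qquad \lambda=\lim\frac{\Lambda T}{2s\log(N/s)}\in[0,\infty],\qquad \varphi=\lim\frac{\log_+(T/s)}{\log(N/s)}\in[0,1].
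\end{equation}
We assume that the two limits exist, as they always do along subsequences.

For the rest of this section let $p=0$. With $U(\bm y)=\bm y/\|\bm y\|$ and $U(\bm0)=\bm0$, SS-BH finds $\hat{\bm\theta}$ and $\hat{\mathbf D}=\mathrm{diag}(\hat d_1^2,\dots,\hat d_N^2)$ such that the residuals $\tilde\ve_t=\hat{\mathbf D}^{-1/2}(\bm Y_t-\hat{\bm\theta})$ satisfy
\begin{equation}\label{ss}
\sum_tU(\tilde\ve_t)=\bm0,\qquad \frac NT\sum_t\mathrm{diag}\{U(\tilde\ve_t)U(\tilde\ve_t)^\top\}=\mathbf I_N.
\end{equation}
Its statistics and $p$-values are
\[
T_i^s=\sqrt{TN}\Big(T^{-1}\sum_t\|\tilde\ve_t\|^{-1}\Big)\hat\theta_i/\hat d_i,\qquad p_i=\bar\Phi(T_i^s).
\]
At level $\gamma\in(0,1)$ it selects the funds with $p_i\le\gamma\hat k/N$, where $\hat k$ is the largest $j$ for which at least $j$ of the $p$-values are at most $\gamma j/N$.

Let $\mathcal G$ be the following family of models. The scales are $d_i=1$ and the errors are
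\[
\ve_t=\bm m(v_t)+v_t\bm z_t,\qquad \E\bm m(v)=\bm0,\quad \E\|\bm m(v)\|^2\le\Lambda,\quad |m_i(v)|\le v(L/T)^{1/4},
\]
with $\bm z_t\sim N(\bm0,\mathbf I_N)$ independent of $v_t$. Exactly $s$ funds have $\alpha_i=3\sqrt{L/T}/\E v^{-1}$, and these have $m_i=0$. The others have $\alpha_i=0$. For large $N$ these models satisfy (A3) and (A4). The alphas are chosen to meet the signal conditions in Theorem 1 of \citet{wang}.

\begin{theorem}\label{th1}
Suppose that (A1) holds with $p=0$, and that $v$ is not constant and takes values in a compact subset of $(0,\infty)$. Put $V=\Var(1/v)$. Then \eqref{ss} has a solution with probability tending to one, uniformly over $\mathcal G$. Whichever solution is used,
\[
\sup_{\mathcal G}\FDR_{\mathrm{SS\text{-}BH}}\longrightarrow\frac{\gamma+\lambda V}{1+\lambda V},
\]
where the limit is read as $1$ if $\lambda=\infty$.
\end{theorem}

Thus on $\mathcal G$ the FDR guarantee of \citet{wang} survives exactly when $s\gg T/\log N$. The examples that approach the supremum are close to symmetric. In them, of order $T/\log N$ funds have a conditional mean of order $\sqrt{L/T}$, all correlations are $O(L/T)$, and the covariance matrix differs from $(\E v^2)\mathbf I_N$ by a rank-one matrix of norm at most $\Lambda$. The constant $\Lambda$ may be arbitrarily small. The skewed simulation design of \citet{wang} has constant volatility, so it has $\bm m=\bm0$ and does not probe this effect.

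\section{A Lower Bound and a Procedure That Attains It}\label{sec3}
We return to the general model and ask whether another procedure can do better. For $a>0$, let $\mathcal P(a)$ consist of all models satisfying (A1)--(A4) that have exactly $s$ skilled funds, each with $\alpha_i/d_i\ge a\delta_N$. The betas and the nonpositive alphas are arbitrary. Let $\mathcal P^\circ(a)$ be the subclass in which $m_i=0$ for every skilled fund. As in \citet{acr}, the risk of a procedure is
\[
\mathrm{Risk}=\FDR+1-\E(\TDP).
\]

The answer involves a family of weights. Put $w_\infty=1$ and, for $0\le\tau<\infty$,
\[
w_\tau(v)=\frac{(v^2+\tau)^{-1}}{\E(v^2+\tau)^{-1}}.
\]
Define
\[
\sigma_\tau^2=\E(w_\tau^2v^2)+\frac{S^2}{\E v^{-2}}\quad(0\le\tau\le\infty),\qquad \rho_\tau^2=\Var(w_\tau)\quad(0<\tau\le\infty).
\]
The first term of $\sigma_\tau^2$ is the variance of a mean with weights $w_\tau$. The second is the cost of estimating the betas efficiently. The extreme values are
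\[
\sigma_0^2=\frac{1+S^2}{\E v^{-2}}\ <\ \sigma_\infty^2=\E v^2+\frac{S^2}{\E v^{-2}}.
\]
Weighting gives fund $i$ the standardized bias $b_i(\tau)=\E\{w_\tau(v)m_i(v)\}$. For every unit vector $\bm u$ we have $\sum_iu_ib_i(\tau)=\Cov(w_\tau,\bm u^\top\bm m)\le\rho_\tau\sqrt\Lambda$. Hence
\begin{equation}\label{budget}
\sum_ib_i(\tau)^2\le\Lambda\rho_\tau^2.
\end{equation}
Finally, let
\[
\Psi(a)=\sup_{0<\tau<\infty}\frac{(a-\sigma_\tau)_+^2}{\rho_\tau^2},\qquad a^\circ=\max\{\sigma_0,\sqrt\varphi\,\sigma_\infty\},
\]
\[
R(a)=\begin{cases}1,&a<\sigma_0,\\ \min\{1,\lambda/\Psi(a)\},&\sigma_0<a<\sigma_\infty,\\ 0,&a>\sigma_\infty,\end{cases}
\qquad
R^\circ(a)=\begin{cases}1,&a<a^\circ,\\ 0,&a>a^\circ.\end{cases}
\]
Lemma \ref{lemdual} shows that $0<\Psi(a)<\infty$ in the middle range.

\begin{theorem}\label{th2}
Assume (A1)--(A4) and the regime \eqref{lambda}. Consider any sequence of procedures, which may be randomized and may use $s$, $a$, $\Lambda$, the $d_i$, the law of $v$ and $v_1,\dots,v_T$. If $a\notin\{\sigma_0,\sigma_\infty\}$, then
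\[
\liminf\ \sup_{\mathcal P(a)}\mathrm{Risk}\ge R(a).
\]
If in addition $\limsup\sup_{\mathcal P(a)}\FDR\le\gamma$, then
\[
\limsup\ \inf_{\mathcal P(a)}\E(\TDP)\le1-(1-\gamma)R(a).
\]
For $a\ne a^\circ$, both statements hold with $\mathcal P^\circ(a)$ and $R^\circ(a)$ in place of $\mathcal P(a)$ and $R(a)$.
\end{theorem}

The proof uses only normal mean--variance mixtures in which the funds are independent given the volatility. The bound persists if a latent factor term $\bm\Gamma\bm W_t$ with a fixed law, independent of the errors given $v_t$, is added to the returns, because the statistician could simulate that term.

Algorithm \ref{alg} attains the bound. We call it RW-BH, for ridge weights. It scans over $\tau$ to find candidates. By \eqref{budget}, fewer than $T$ funds have an appreciable bias, so the unbiased statistic with $\tau=\infty$ only has to confirm a candidate at multiplicity $T$. The betas are always estimated with nearly efficient weights, which causes no bias because $\sum_te_t=0$.

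\begin{algorithm}[ht]
\caption{The RW-BH procedure}\label{alg}
\begin{algorithmic}[1]
\State Regress each fund on $(1,\bm f_t)$ by least squares. Denote the intercepts by $\hat\alpha_i$ and the residuals by $\hat\varepsilon_{it}$. Set $\hat v_t=N^{-1/2}\|\hat\ve_t\|$.
\State Set $\ell=\lceil\log L\rceil$, $\Delta=\sqrt L/\ell$ and $\mathcal T=\{j/\ell:1\le j\le\ell^2\}\cup\{\infty\}$. With $u_\tau(v)=(1+v^2/\tau)^{-1}$, compute for $\tau\in\mathcal T$
\[
\hat w_{\tau,t}=\frac{u_\tau(\hat v_t)}{T^{-1}\sum_{t'}u_\tau(\hat v_{t'})},\qquad \hat h_{\tau,t}=\hat w_{\tau,t}-e_t\hat w_{1/\ell,t}.
\]
\State Compute
\[
\hat\sigma_\tau^2=\frac1T\sum_t\hat h_{\tau,t}^2\hat v_t^2,\quad \hat d_i^2=\frac{\sum_tu_1(\hat v_t)^2\hat\varepsilon_{it}^2}{\sum_tu_1(\hat v_t)^2\hat v_t^2},\quad T_i(\tau)=\frac{\sqrt T}{\hat d_i\hat\sigma_\tau}\Big(\hat\alpha_i+\frac1T\sum_t\hat h_{\tau,t}\hat\varepsilon_{it}\Big).
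\]
\State With $y(n,k)=\sqrt{2\log_+(n/k)}$, let
\[
\mathcal R_k=\Big\{i:\ \max_{\tau\in\mathcal T}T_i(\tau)\ge y(N,k)+3\Delta,\quad T_i(\infty)\ge y(T,k)+3\Delta\Big\}.
\]
\State Select $\mathcal R_k$ for the largest $k\ge1$ with $|\mathcal R_k|\ge k$. Select nothing if there is no such $k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th3}
The FDR of RW-BH tends to zero uniformly over all $\bm\alpha\in\mathbb R^N$, all betas and all error laws satisfying (A1)--(A4). In the regime \eqref{lambda}, its risk satisfies
\[
\sup_{\mathcal P(a)}\mathrm{Risk}\to R(a)\quad(a\notin\{\sigma_0,\sigma_\infty\}),\qquad \sup_{\mathcal P^\circ(a)}\mathrm{Risk}\to R^\circ(a)\quad(a\ne a^\circ).
\]
Hence $R(a)$ and $R^\circ(a)$ are the limiting minimax risks.
\end{theorem}

The procedure does not use $s$, $a$, $\Lambda$ or the law of $v$. If $s\gg T/\log N$, its boundary is $\sigma_0\delta_N$, and the proof of Theorem \ref{th2} shows that this cannot be improved even for spherically symmetric errors. If $s\ll T/\log N$, the minimax risk is one all the way up to the unweighted boundary $\sigma_\infty\delta_N$. For $0<\lambda<\infty$, the formula for $R$ says that the smallest standardized alpha compatible with a risk of $\epsilon\in(0,1)$ is, to first order,
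\[
\inf_{0<\tau\le\infty}\bigg\{\sigma_\tau\sqrt{\frac{2\log(N/s)}T}+\rho_\tau\sqrt{\frac{\Lambda}{\epsilon s}}\bigg\}.
\]
Weights proportional to $(v^2+\tau)^{-1}$ appear in \citet{zhao} as a numerical smoothing of $v^{-2}$. Without symmetry, they are the weights that attain the minimax risk.

\section{Examples}\label{sec4}
We evaluate the limits for the two heavy-tailed volatility laws in the simulations of \citet{wang}, up to scale.

\begin{itemize}
\item[(i)] \emph{Multivariate $t$ with three degrees of freedom.} Here $v^2=3/\chi_3^2$, so $\sigma_0^2=1+S^2$ and $\sigma_\infty^2=3+S^2$. The corresponding variance for least squares is $3+3S^2$. When $S=0$, giving up symmetry triples the squared boundary if $s\ll T/\log N$ and leaves it unchanged if $s\gg T/\log N$. If only unskilled funds are asymmetric, the boundary is unchanged exactly when $\varphi\le1/3$.
\item[(ii)] \emph{Normal mixture.} Let $v$ equal $1$ or $3$ with probabilities $0.8$ and $0.2$, and let $S=0$. Then $\sigma_0^2=45/37$, $\sigma_\infty^2=13/5$ and $V=16/225$. By Lemma \ref{lemdual}(iii), $\sqrt{\Psi(a)}$ is the smaller root $x$ of $36(a-x/2)^2+(a+2x)^2=45$. Therefore
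\[
R(a)=\min\bigg\{1,\ \frac{169\,\lambda}{\big(16a-15\sqrt{13/5-a^2}\big)^2}\bigg\},\qquad \sigma_0<a<\sigma_\infty.
\]
\end{itemize}
Those simulations use $N=200$, $s=20$ and $T\in\{60,120\}$, for which $T/\{2s\log(N/s)\}$ is $0.65$ and $1.30$. Our results are asymptotic, but these values suggest that the critical regime is a relevant one.

\section{Conclusion}\label{sec5}
In the model studied here, bounded asymmetry can replace symmetry at no first-order cost exactly when the number of skilled funds is much larger than $T/\log N$. Otherwise SS-BH can exceed its nominal level, and every procedure loses part or all of the gain from weighting the mean. The margins in RW-BH were chosen for the asymptotic argument, and we make no finite-sample claim for it. We have not determined the risk at the boundary values of $a$, nor proved a matching upper bound when latent factors must be estimated.

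\section{Appendix}
Uniform statements are proved along an arbitrary sequence of models in the class concerned. ``With high probability'' means with probability tending to one. Put $y_N=\sqrt T\delta_N=\sqrt{2\log(N/s)}$, so that $y_N\asymp\sqrt L$ and $\Lambda/(s\delta_N^2)\to\lambda$.

\subsection{Proof of Theorem \ref{th1}}
Let $\epsilon_N=(L/T)^{1/4}$, which is $o(1/L)$ by (A1), and define
\[
\xi_i=T^{-1/2}\sum_tz_{it},\qquad \mu_i=T^{-1/2}\sum_t\frac{\alpha_i+m_i(v_t)}{v_t}.
\]
The $\xi_i$ are i.i.d.\ standard normal and independent of the $\mu_i$.

\begin{lemma}\label{lemss}
Under the conditions of Theorem \ref{th1}, with high probability \eqref{ss} has a solution, and every solution satisfies
\[
|T_i^s-\xi_i-\mu_i|\le3/L+C\epsilon_N|\xi_i+\mu_i|
\]
for all but at most $CL^3$ funds.
\end{lemma}

\emph{Upper bound.} We may assume $\lambda<\infty$. Then $s\ge cT/L\gg L^4$, so the exceptional funds of Lemma \ref{lemss} change each count below by $o(s)$ only. With high probability $\max_i|\xi_i|\le1.5\sqrt L$.

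Over the unskilled funds, the vector $(\mu_i)$ is within Euclidean distance $O_p(1)$ of its mean $(\sqrt T\,\Cov\{m_i(v),1/v\})$, because $\E\|\bm m(v)/v\|^2\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{musum}
\sum_{i:\alpha_i=0}\mu_i^2\le\{1+o_p(1)\}\Lambda VT=\{\lambda V+o_p(1)\}sy_N^2.
\end{equation}
Fix $\eta\in(0,1)$ and let $H(j)=\#\{i:p_i\le\gamma j/N\}$. We evaluate the contributions of four groups of funds to $H(j)$, uniformly over $s/2\le j\le N$.

(a) The skilled funds have $\mu_i=\{3+o_p(1)\}\sqrt L$, so $T_i^s\ge1.45\sqrt L$ and $p_i=o(1/N)$. They contribute $s-o_p(s)$.

(b) By \eqref{musum}, the unskilled funds with $|\mu_i|\le1/L$ number $N-s-O_p(sL^3)=N\{1-o_p(1)\}$. For them $T_i^s=\xi_i+o(L^{-1/2})$, and hence $p_i=\{1+o(1)\}\bar\Phi(\xi_i)$ uniformly. The empirical distribution function $G_n$ of $n$ i.i.d.\ uniform variables satisfies $\sup_{x_n\le x\le1}|G_n(x)/x-1|\to0$ in probability whenever $nx_n\to\infty$ \citep{wellner}. Applying this conditionally on the volatilities, the group contributes $\gamma j+o_p(j)$.

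(c) Let $k_0$ be the number of unskilled funds with $\mu_i>(1-\eta)y_N$, and let $H_0(j)\le k_0$ be their contribution. By \eqref{musum}, $k_0/s\le\lambda V/(1-\eta)^2+o_p(1)$.

(d) There remain $O_p(sL^3)$ funds, which is $o_p(j)$ for $j\ge sL^4$. For $j<sL^4$, the inequality $p_i\le\gamma j/N$ requires $T_i^s\ge\{1-o(1)\}y_N$. For these funds this requires $\xi_i\ge\eta y_N/2$, an event of probability at most $N^{-c}$. The group therefore contributes $o_p(j)$ in both ranges.

Altogether,
\begin{equation}\label{count}
H(j)=s+\gamma j+H_0(j)+o_p(j).
\end{equation}
It follows that $s/2\le\hat k\le\{1+o_p(1)\}(s+k_0)/(1-\gamma)$ with high probability, and by (a) that $\FDP=1-s/\hat k+o_p(1)$. Taking expectations and letting $\eta\downarrow0$ gives
\[
\limsup\FDR\le1-\frac{1-\gamma}{1+\lambda V}=\frac{\gamma+\lambda V}{1+\lambda V}.
\]

\emph{Lower bound.} Give $k=\lfloor\Lambda V/\{(1+\eta)^2\delta_N^2\}\rfloor$ unskilled funds the conditional mean
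\[
m_i(v)=(1+\eta)\delta_N\,(v^{-1}-\E v^{-1})/V,
\]
and put $m_i=0$ for all other funds. This model lies in $\mathcal G$ for large $N$. We have $k\asymp T/L\gg L^3$ and $k/s\to\lambda V/(1+\eta)^2$. The $k$ funds share the value $\mu_i=\{1+\eta+o_p(1)\}y_N$. So all but $o_p(k)$ of them have $T_i^s\ge(1+\eta/2)y_N$, and hence $p_i\le(s/N)^{1+\eta}=o(s/N)$.

If $\lambda<\infty$, then \eqref{count} holds with $H_0(j)=k-o_p(s)$, so $\hat k=\{1+o_p(1)\}(s+k)/(1-\gamma)$. Letting $\eta\downarrow0$ gives the claim. If $\lambda=\infty$, then $\hat k\ge k/2$ with high probability, and $\FDP\ge1-2s/k\to1$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
A \emph{profile} is a triple $(a,g,\kappa)$, where $a$ and $\kappa$ are real and $g$ is a function of $v$ with $\E g=0$ and $\E(g^2/v^2)<\infty$. It is \emph{admissible} if $g(v)/v$ is bounded. Define the convex quadratic functional
\[
J(a,g,\kappa)=\E\frac{\{a+g(v)-\kappa S^2\}^2}{v^2}+\kappa^2S^2\,\E v^{-2}.
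\]

\begin{lemma}\label{lemdual}
The function $\tau\mapsto\sigma_\tau$ is continuous on $[0,\infty]$. Let $a>0$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] If $a<\sigma_0$, some profile $(a,0,\kappa)$ has $J<1$.
\item[(ii)] Some admissible profile $(a,g,\kappa)$ has $J<a^2/\sigma_\infty^2+\epsilon$.
\item[(iii)] If $\sigma_0<a<\sigma_\infty$, then $\Psi(a)=\min_{g,\kappa}\{\E g^2:J(a,g,\kappa)\le1\}\in(0,\infty)$. Moreover, some admissible profile $(a,g,\kappa)$ has $J<1$ and $\E g^2\le\Psi(a)+\epsilon$.
\end{itemize}
\end{lemma}

The next lemma is a first-order version of a known Bayesian lower bound; compare \citet{acr}.

\begin{lemma}\label{lemhide}
Fix $A>0$ and $\epsilon\in(0,1)$. In each of $k$ blocks of $n$ indices, mark one index uniformly and independently. Observe independent $X_i\sim N(\mu,1)$ at the marked indices and $X_i\sim N(0,1)$ elsewhere, where $0\le\mu\le(1-\epsilon)\sqrt{2\log n}$. As $n\to\infty$, a randomized rule that selects at most $Ak$ indices selects $o(k)$ marked ones in expectation, uniformly in $k$, $\mu$ and the rule.
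\end{lemma}

Say that fund $i$ has the admissible profile $(a,g,\kappa)$ if
\[
d_i=1,\qquad\alpha_i=a\delta_N,\qquad\bm\beta_i=-\kappa\delta_N\bm\Omega^{-1}\bar{\bm f},\qquad\varepsilon_{it}=\delta_Ng(v_t)+v_tz_{it},
\]
where the $z_{it}$ are i.i.d.\ standard normal and independent of the volatilities. Suppose that the funds have profiles from a fixed finite list and that $\delta_N^2\sum_i\E g_i^2\le\Lambda$. Then $\E\|\bm m(v)\|^2\le\Lambda$, so (A4) holds. Condition (A3) holds for large $N$, since $x_{it}$ is conditionally normal with variance one and mean $O(\sqrt{L/T})$, and $\E(N^{-1/2}\|\ve_t\|-v_t)^2=O(1/N)$.

Given the volatilities, the returns of a fund with profile $(a,g,\kappa)$ are independent normal variables with variances $v_t^2$ and means $\delta_N\{a+g(v_t)-\kappa S_T^2-\kappa e_t\}$. Suppose a fund has one of two known profiles whose difference is $(a,g,\kappa)$. By sufficiency, its returns reduce to one observation from $N(0,1)$ or $N(\mu,1)$, where
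\begin{equation}\label{snr}
\mu^2=\delta_N^2\sum_t\frac{\{a+g(v_t)-\kappa S_T^2-\kappa e_t\}^2}{v_t^2}=2\log(N/s)\{J(a,g,\kappa)+o_p(1)\}.
\end{equation}
The last step uses \eqref{et} and the weak law of large numbers for integrable i.i.d.\ variables with bounded coefficients.

We use three priors. Each has $k$ blocks of $n$ funds, with one skilled fund placed at random in each block. Outside the blocks, $s-k$ fixed funds have profile $(a,0,0)$ and the rest have profile $(0,0,0)$.

\emph{Case 1: $a<\sigma_0$.} Take $k=s$ and $n=\lfloor(N-s)/k\rfloor$. Within the blocks, the skilled funds have the profile of Lemma \ref{lemdual}(i) and the others have $(0,0,0)$. These models lie in $\mathcal P^\circ(a)\subset\mathcal P(a)$.

\emph{Case 2: $\sigma_0<a<\sigma_\infty$ and $\lambda>0$.} Use the profile of Lemma \ref{lemdual}(iii) instead, with
\[
k=\min\bigg\{s,\ \bigg\lfloor\frac{\Lambda}{\delta_N^2\{\Psi(a)+\epsilon\}}\bigg\rfloor\bigg\},\qquad n=\lfloor(N-s)/k\rfloor.
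\]
These models lie in $\mathcal P(a)$, and $k/s\to\min[1,\lambda/\{\Psi(a)+\epsilon\}]$.

\emph{Case 3: $a<\sqrt\varphi\,\sigma_\infty$.} By Lemma \ref{lemdual}(ii), some admissible profile $(a,g,\kappa)$ has $J<\varphi$. Within the blocks, give the skilled funds the profile $(a,0,\kappa)$ and the others $(0,-g,0)$. Take $k=s$ and $n=\lfloor\Lambda/\{s\delta_N^2(1+\E g^2)\}\rfloor$. The blocks contain $O(T/L)=o(N)$ funds, and the models lie in $\mathcal P^\circ(a)$.

In Cases 1 and 2, $\log n\sim\log(N/s)$ and $J<1$. In Case 3, $\log n\sim\varphi\log(N/s)$ and $J<\varphi$. By \eqref{snr}, with high probability Lemma \ref{lemhide} applies conditionally on the volatilities.

Let $r=\lim k/s>0$ and fix $\eta\in(0,1)$. A selection with $\FDP\le1-\eta$ has at most $s/\eta=O(k)$ members. Apply Lemma \ref{lemhide} to the rule that follows the given procedure when it selects at most $s/\eta$ funds, and selects nothing otherwise. We find that under the prior, with high probability,
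\[
\FDP>1-\eta\qquad\text{or}\qquad\TDP\le1-r+\eta.
\]
On this event,
\[
\FDP+1-\TDP\ge r-\eta\qquad\text{and}\qquad\TDP\le1-r+\eta+\frac{r\,\FDP}{1-\eta}.
\]
Take expectations under the prior, and then let $\eta\downarrow0$ and $\epsilon\downarrow0$. The three cases cover every $a$ with $R(a)>0$ or $R^\circ(a)>0$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Put $\bar\sigma_\tau^2=\E(w_\tau^2v^2)+S_T^2\,\E(w_{1/\ell}^2v^2)$. By the continuity in Lemma \ref{lemdual}, $\bar\sigma_\tau$ is bounded and $\sup_\tau|\bar\sigma_\tau-\sigma_\tau|\to0$. By the Cauchy--Schwarz inequality, $\bar\sigma_\tau^2\ge1/\E v^{-2}$.

\begin{lemma}\label{lemexp}
Under (A1)--(A4) there are random variables $Z_i(\tau)$ such that, for large $N$,
\begin{equation}\label{tail}
\mathbb P\{\pm Z_i(\tau)\ge y+\Delta\}\le\exp(-y^2/2-\Delta^2/4),\qquad0\le y\le2\sqrt L,
\end{equation}
and such that with high probability, uniformly in $i\le N$ and $\tau\in\mathcal T$,
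\begin{equation}\label{expand}
T_i(\tau)=\{1+O(L^{-c})\}\bigg[\frac{\sqrt T\{\alpha_i/d_i+b_i(\tau)\}}{\bar\sigma_\tau}+Z_i(\tau)+O(\ell^C)\bigg].
\end{equation}
\end{lemma}

\emph{False discoveries.} Let $\mathcal B$ be the nonrandom set of funds with $\sqrt T|b_i(\tau)|/\bar\sigma_\tau>\Delta$ for some $\tau\in\mathcal T$. For $\tau\in\mathcal T$ we have $u_1/\ell\le u_\tau\le1$, so $w_\tau\le C\ell$ and $\rho_\tau\le C\ell$. By \eqref{budget},
\[
|\mathcal B|\le C|\mathcal T|\,\ell^2T/\Delta^2\le C\ell^6T/L\le T
\]
for large $N$. Note that $b_i(\infty)=0$ and $L^{1/2-c}+\ell^C=o(\Delta)$. Hence, on the event \eqref{expand}, the number of unskilled funds in $\mathcal R_k$ is at most
\[
F_k=\sum_{i\notin\mathcal B}\sum_{\tau\in\mathcal T}\mathbb I\{Z_i(\tau)\ge y(N,k)+\Delta\}+\sum_{i\in\mathcal B}\mathbb I\{Z_i(\infty)\ge y(T,k)+\Delta\}.
\]
By \eqref{tail}, $\E F_k\le(|\mathcal T|+1)ke^{-\Delta^2/4}$. Since $F_k$ is nondecreasing in $k$, on the same event
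\[
\FDP\le\max_{k\le N}\frac{F_k}k\le2\sum_{j=0}^{\lceil\log_2N\rceil}\frac{F_{2^j}}{2^j}.
\]
The right side has expectation at most $CL\ell^2e^{-\Delta^2/4}\to0$. Thus $\FDR\to0$.

\emph{True discoveries.} Suppose that $a>\sqrt\varphi\,\sigma_\infty$. Suppose also that, for fixed $\epsilon,\pi>0$ and some $\tau_N\in\mathcal T$, at least $\pi s$ skilled funds satisfy
\begin{equation}\label{visible}
\alpha_i/d_i+b_i(\tau_N)\ge(1+\epsilon)\bar\sigma_{\tau_N}\delta_N.
\end{equation}
Take $k=\lceil\pi s/2\rceil$. The two thresholds defining $\mathcal R_k$ are $\{1+o(1)\}y_N$ and $\{\sqrt\varphi+o(1)\}y_N$. By Lemma \ref{lemexp}, all but $o_p(s)$ of the funds satisfying \eqref{visible} have
\[
T_i(\tau_N)\ge\{1+\epsilon-o(1)\}y_N,\qquad T_i(\infty)\ge\{a/\sigma_\infty-o(1)\}y_N.
\]
These funds lie in $\mathcal R_k$, so $|\mathcal R_k|\ge k$ with high probability. The sets $\mathcal R_k$ increase with $k$, so the funds are selected and $\liminf\E(\TDP)\ge\pi$.

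We apply this in three cases. If $a>\sigma_\infty$, take $\tau_N=\infty$. On $\mathcal P^\circ(a)$ with $a>a^\circ$, take $\tau_N=1/\ell$. In both cases \eqref{visible} holds for every skilled fund when $\epsilon$ is small, so the risk tends to zero.

Now let $\sigma_0<a<\sigma_\infty$ and $\lambda<\Psi(a)$. Since $\lambda$ is finite, $\varphi=0$. Fix $\tau\in(0,\infty)$ and $\epsilon$ with $(1+\epsilon)\sigma_\tau<a$, and choose grid points $\tau_N\to\tau$. By \eqref{budget}, the number of skilled funds that violate \eqref{visible} is at most
\[
\frac{\Lambda\rho_{\tau_N}^2}{\{a-(1+\epsilon)\bar\sigma_{\tau_N}\}^2\delta_N^2}=s\bigg[\frac{\lambda\rho_\tau^2}{\{a-(1+\epsilon)\sigma_\tau\}^2}+o(1)\bigg].
\]
Letting $\epsilon\downarrow0$ and optimizing over $\tau$ gives $\limsup\mathrm{Risk}\le\lambda/\Psi(a)$.

In all remaining cases the claimed limit is one, and $\mathrm{Risk}\le1+\FDR\to1$. Theorem \ref{th2} supplies the reverse inequalities.\hfill$\Box$

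\subsection{Proof of Lemma \ref{lemss}}
Let $\mathbf E$, $\mathbf Z$, $\mathbf M$ and $\mathbf Q$ be the $N\times T$ matrices with entries $\varepsilon_{it}$, $z_{it}$, $m_i(v_t)$ and $z_{it}^2-1$. Then $\|\mathbf M\|_F^2=O_p(T)=o_p(N)$. For matrices with independent centered entries, \citet{latala} proved that
\[
\E\|\mathbf Q\|\le C\Big\{\max_i\big(\textstyle\sum_t\E Q_{it}^2\big)^{1/2}+\max_t\big(\sum_i\E Q_{it}^2\big)^{1/2}+\big(\sum_{i,t}\E Q_{it}^4\big)^{1/4}\Big\}.
\]
Hence $\|\mathbf Q\|=O_p(\sqrt N)$. The following statements hold with high probability.
\begin{itemize}
\item[(F1)] $\max|z_{it}|\le3\sqrt L$. The row means of $\mathbf Z$ and $\mathbf Q$ are uniformly $O(\epsilon_N^2)$, and the column means of $\mathbf Q$ are uniformly $o(1)$.
\item[(F2)] $\|\mathbf E\|\le C\sqrt N$, and for every $j$, each submatrix of $\mathbf Z$ with $j$ rows has squared norm at most $C(T+jL)$.
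\item[(F3)] For every $i$ and $y\in\mathbb R$, at most $T/4$ periods have $|\varepsilon_{it}-y|\le c$.
\item[(F4)] For any fixed $\eta>0$ there is $c_\eta>0$ such that, for every $\bm b\in\mathbb R^T$, at most $\eta N$ coordinates of $\mathbf E\bm b$ have absolute value less than $c_\eta\|\bm b\|$.
\end{itemize}
Statement (F1) follows from normal and chi-square tail bounds. Statement (F2) follows from a union bound, since the norm of a $j\times T$ standard normal matrix exceeds $\sqrt j+\sqrt T+x$ with probability at most $e^{-x^2/2}$. Statement (F3) follows from the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, since the $\varepsilon_{it}$ have uniformly bounded densities.

For (F4), slabs in $\mathbb R^T$ form a class of VC dimension $O(T)=o(N)$. So the empirical law of the rows of $\mathbf Z$ approximates the standard normal law uniformly over slabs \citep[Section 8.3]{vershynin}. As the $v_t$ are bounded below, for small $c_\eta$ at most $\eta N/2$ coordinates of $(\mathbf E-\mathbf M)\bm b$ are less than $2c_\eta\|\bm b\|$ in absolute value. At most $\|\mathbf M\|_F^2/c_\eta^2=o_p(N)$ coordinates of $\mathbf M\bm b$ exceed $c_\eta\|\bm b\|$ in absolute value. This proves (F4).

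Neither \eqref{ss} nor $T_i^s$ changes when $\hat{\mathbf D}$ is multiplied by a constant. We may therefore assume that the numbers $\omega_i=\hat d_i^{-2}$ sum to $N$. Put
\[
\|\bm y\|_\omega^2=N^{-1}\sum_i\omega_iy_i^2,\qquad\bm\theta=\hat{\bm\theta}-\bm\alpha,\qquad r_t=\|\ve_t-\bm\theta\|_\omega.
\]
The trace of the second equation in \eqref{ss} shows that every $r_t$ is positive. The equations become
\begin{equation}\label{fixed}
\bm\theta=\mathbf E\bm\pi\ \text{ with }\ \pi_t=\frac{r_t^{-1}}{\sum_{t'}r_{t'}^{-1}},\qquad\omega_i^{-1}=\frac1T\sum_t\frac{(\varepsilon_{it}-\theta_i)^2}{r_t^2}.
\end{equation}

\emph{Step 1: crude bounds for every solution.} The first equation says that $\bm\theta$ minimizes the convex function $\bm y\mapsto\sum_t\|\ve_t-\bm y\|_\omega$. By (F1),
\[
\frac1T\sum_tr_t\le\frac1T\sum_t\|\ve_t\|_\omega\le\Big(\max_i\frac1T\sum_t\varepsilon_{it}^2\Big)^{1/2}\le C.
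\]
So at least half of the $r_t$ are at most $2C$. Then (F3) and \eqref{fixed} give $\max_i\omega_i\le C_1$ for a constant $C_1$. As $\sum_i\omega_i=N$, at least $N/(2C_1)$ of the $\omega_i$ are at least $1/2$. By (F2), and (F4) with $\eta=1/(4C_1)$, we get $\|\mathbf E\bm b\|_\omega\asymp\|\bm b\|$ for all $\bm b$.

Take $\bm b$ to be the $t$-th coordinate vector minus $\bm\pi$. This gives $r_t\asymp1-\pi_t$. Since $\pi_tr_t$ does not depend on $t$, the numbers $\pi_t(1-\pi_t)$ agree up to a constant factor. If some $\pi_{t_0}$ exceeded $1/2$, every other $\pi_t$ would be at least $c(1-\pi_{t_0})$. For large $T$ this is impossible, because those weights sum to $1-\pi_{t_0}>0$. Hence $r_t\asymp1$ and $\pi_t\asymp1/T$.

\emph{Step 2: the radii.} Let $\bm\omega$ be any positive vector with sum $N$ and bounded entries, and let $\bm\theta=\mathbf E\bm\pi$ with $\|\bm\pi\|^2\le C/T$. Then
\[
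\big|\,\|\ve_t-\bm\theta\|_\omega-v_t\big|\le\|\bm\theta\|_\omega+\|\bm m(v_t)\|_\omega+v_t|(\mathbf Q^\top\bm\omega)_t|/N.
\]
The sum over $t$ of the squares of the right side is at most $C(\|\mathbf E\|^2+\|\mathbf M\|_F^2+\|\mathbf Q\|^2)/N=O_p(1)$. Choose $A_N\to\infty$ so slowly that $A_N^2\le L$ and $A_N\epsilon_NL\to0$. With high probability, the radii of every solution then lie in the compact convex set
\[
\mathcal K=\{\bm r\in[c_2,C_2]^T:\ \|\bm r-\bm v\|\le A_N\}.
\]
Here $\bm v=(v_t)$, and the constants are chosen so that $(c_2,C_2)$ also contains the support of $v$.

\emph{Step 3: the scales, and existence.} For any $\bm r\in\mathcal K$, define $\bm\theta$ and $\bm\omega$ by \eqref{fixed}. Put $\nu_t=v_t/r_t-1$, so that $\|\bm\nu\|\le CA_N$. Since $|x_{it}-z_{it}|\le\epsilon_N$, (F1) gives
\[
|\theta_i|\le\frac CT\Big|\sum_t(1+\nu_t)x_{it}\Big|\le C(\epsilon_N+A_NT^{-1/2})\le C\epsilon_N.
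\]
Next, $\omega_i^{-1/2}$ is the root mean square over $t$ of $(1+\nu_t)x_{it}-\theta_i/r_t$. By the triangle inequality and (F1), uniformly in $i$,
\begin{equation}\label{omega}
\omega_i^{-1/2}=1+O(\epsilon_N+A_N\epsilon_N^2)=1+O(\epsilon_N).
\end{equation}
Let $\bm\omega'=N\bm\omega/\sum_i\omega_i$ and $r_t'=\|\ve_t-\bm\theta\|_{\omega'}$. By \eqref{omega} and (F1), $\max_t|r_t'-v_t|=o(1)$. By Step 2, $\|\bm r'-\bm v\|\le A_N$. Thus $\bm r\mapsto\bm r'$ is a continuous map of $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. At that point
\[
\frac{\omega_i'}T\sum_t\frac{(\varepsilon_{it}-\theta_i)^2}{r_t^2}=\frac N{\sum_j\omega_j}\qquad\text{for every }i.
\]
The average over $i$ of the left side is one. Hence $\bm\omega'=\bm\omega$, and we have a solution of \eqref{ss}.

\emph{Step 4: the statistics.} For any solution, \eqref{fixed} and the bound $|\alpha_i+m_i(v_t)|/v_t\le C\epsilon_N$ give
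\[
T_i^s=\sqrt{\frac{\omega_i}T}\sum_t\frac{Y_{it}}{r_t}=\sqrt{\omega_i}\,\big\{\xi_i+\mu_i+T^{-1/2}(\mathbf Z\bm\nu)_i+O(A_N\epsilon_N)\big\}.
\]
Let $j$ be the number of funds with $T^{-1/2}|(\mathbf Z\bm\nu)_i|>1/L$. By (F2), $jT/L^2\le C(T+jL)A_N^2$. Since $A_N^2L^3=o(T)$, this gives $j\le CA_N^2L^2\le CL^3$. For all other funds the claim follows from \eqref{omega}.\hfill$\Box$

\subsection{Proof of Lemma \ref{lemdual}}
Put $\chi=S^2/\E v^{-2}$. For $\tau\in[0,\infty]$ define
\[
a_\tau=\frac{\E(v^2w_\tau)+\chi}{\sigma_\tau},\qquad g_\tau=\frac{v^2w_\tau-\E(v^2w_\tau)}{\sigma_\tau},\qquad\kappa_\tau=\frac1{\sigma_\tau\E v^{-2}}.
\]
Then $a_\tau+g_\tau-\kappa_\tau S^2=v^2w_\tau/\sigma_\tau$, so $J(a_\tau,g_\tau,\kappa_\tau)=1$. We have $w_\tau\le Cv^{-2}$ for $\tau\le1$ and $w_\tau\le C$ for $\tau\ge1$. By dominated convergence, $\sigma_\tau$ and $a_\tau$ are continuous on $[0,\infty]$. Also $a_0=\sigma_0$, $g_0=0$ and $a_\infty=\sigma_\infty$.

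A profile with $g$ bounded on compact subsets of $(0,\infty)$ can be made admissible by truncation. With $I_j=[1/j,j]$, replace $g$ by $\{g-\E(g\mid v\in I_j)\}\mathbb I(v\in I_j)$. This does not increase $\E g^2$, and it changes $J$ by $o(1)$ as $j\to\infty$. For (i), multiply $(a_0,g_0,\kappa_0)$ by $a/\sigma_0$. For (ii), multiply $(a_\infty,g_\infty,\kappa_\infty)$ by $a/\sigma_\infty$ and truncate.

For (iii), let $J(a,g,\kappa)\le1$ and $0<\tau<\infty$. The Cauchy--Schwarz inequality gives
\[
a-\rho_\tau(\E g^2)^{1/2}\le a+\E(w_\tau g)=\E\{w_\tau(a+g-\kappa S^2)\}+\kappa S^2\le\sigma_\tau J^{1/2}\le\sigma_\tau.
\]
Hence $\E g^2\ge\Psi(a)$. Conversely, by continuity $a_\tau=a$ for some $\tau\in(0,\infty)$. Since $(v^2+\tau)w_\tau$ is constant, $g_\tau=-\tau(w_\tau-1)/\sigma_\tau$ and
\[
\sigma_\tau(a_\tau-\sigma_\tau)=\E(v^2w_\tau)-\E(v^2w_\tau^2)=-\Cov(v^2w_\tau,w_\tau)=\tau\rho_\tau^2.
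\]
Therefore $\E g_\tau^2=\tau^2\rho_\tau^2/\sigma_\tau^2=(a-\sigma_\tau)_+^2/\rho_\tau^2\le\Psi(a)$. So the minimum equals $\Psi(a)$. It is finite, and it is positive because $v$ is not constant.

By (ii), there is an admissible profile with the same $a$ and with $J<1$. Form a convex combination of it and $(a_\tau,g_\tau,\kappa_\tau)$, giving the former a small positive weight. The result has $J<1$ and $\E g^2\le\Psi(a)+\epsilon$, and truncation makes it admissible.\hfill$\Box$

\subsection{Proof of Lemma \ref{lemhide}}
Let $y=(1-\epsilon/2)\sqrt{2\log n}$ and $h=(n-1)\bar\Phi(y)/2$, so that $h\to\infty$. Call an index $i$ hidden if $X_i\le y$ and at least $h$ observations in its block exceed $y$. By Chebyshev's inequality, the marked index of a block is hidden with probability $1-o(1)$. The posterior probability that $i$ is marked is $e^{\mu X_i}/\sum_je^{\mu X_j}$, where the sum runs over its block. For a hidden index this is at most $1/h$. The expected number of marked indices selected is therefore at most $o(k)+Ak/h=o(k)$.\hfill$\Box$

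\subsection{Proof of Lemma \ref{lemexp}}
We may assume $q\le3$. Put $M=T^{1/q}$. Since $\E v^q<\infty$, with high probability $\max_tv_t\le M$.

\emph{Step 1: tails.} Let $h_t$ be functions of $v_t$ with $|h_t|\le C\ell$, and put $X_t=h_tv_tx_{it}\mathbb I(v_t\le M)$. If $|\zeta|\le C\sqrt{L/T}$, then $|\zeta|\ell M\le C\ell T^{1/q-2/5}=O(L^{-c})$ by (A1). Use $e^x\le1+x+x^2/2+|x|^3e^{|x|}$, and apply (A3) conditionally on $v_t$. This gives
\begin{equation}\label{mgf}
\log\E e^{\zeta(X_t-\E X_t)}\le\{1+O(L^{-c})\}\,\zeta^2\,\E(h_t^2v_t^2)/2.
\end{equation}
Take $h_t=h_{\tau,t}=w_\tau(v_t)-e_tw_{1/\ell}(v_t)$, and define
\[
Z_i(\tau)=\frac1{\sqrt T\bar\sigma_\tau}\sum_t(X_t-\E X_t).
\]
By \eqref{et}, $T^{-1}\sum_t\E(h_{\tau,t}^2v_t^2)=\bar\sigma_\tau^2$ and $T^{-1}\sum_t\E(h_{\tau,t}v_tx_{it})=b_i(\tau)$. Chernoff's bound gives
\[
\mathbb P\{\pm Z_i(\tau)\ge x\}\le\exp\{-x^2/2+O(L^{1-c})\},\qquad0\le x\le3\sqrt L.
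\]
This implies \eqref{tail}, because $L^{1-c}=o(\Delta^2)$. Truncation at $M$ changes $T^{-1/2}\sum_t\E X_t$ by at most $C\ell\sqrt TM^{1-q}=o(1)$. So with high probability, uniformly in $i$ and $\tau$,
\begin{equation}\label{linear}
T^{-1/2}\sum_th_{\tau,t}v_tx_{it}=\sqrt Tb_i(\tau)+\bar\sigma_\tau Z_i(\tau)+o(1).
\end{equation}

\emph{Step 2: preliminary estimates.} From now on, all bounds hold with high probability, uniformly in $i$ and $\tau\in\mathcal T$. Let $\tilde{\bm f}_t=(1,\bm f_t^\top)^\top$, and let $\bm\psi_i$ be the least-squares error in $(\alpha_i,\bm\beta_i^\top)^\top$. Then $\hat\varepsilon_{it}=\varepsilon_{it}-\bm\psi_i^\top\tilde{\bm f}_t$.

Apply \eqref{mgf} with $h_t$ equal to each coordinate of $\tilde{\bm f}_t$. A union bound and (A1) give $\max_i\|\bm\psi_i\|\le C\sqrt{L/T}$. Also $\E\|\bm\psi_i\|^2\le C/T$. The triangle inequality and the last part of (A3) therefore give
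\begin{equation}\label{vhat}
\sum_t(\hat v_t-v_t)^2=O_p(1).
\end{equation}
By (A3), $\max_{i,t}|x_{it}|\le CL$. Truncate at this level and apply Bernstein's inequality conditionally on the volatilities. Both for $\phi_t=1$ and for $\phi_t=u_1(v_t)^2v_t^2$, we obtain
\begin{equation}\label{squares}
\Big|T^{-1}\sum_t\phi_t(x_{it}^2-1)\Big|\le C(\sqrt{L/T}+L^3/T)\le CL^{-2}.
\end{equation}

\emph{Step 3: the weights.} For $\tau\in\mathcal T$ we have $u_\tau\le1$, $|u_\tau'|\le\sqrt\ell$ and $|(vu_\tau)'|\le1$. The first and last of these give $v|u_\tau(\hat v)-u_\tau(v)|\le2|\hat v-v|$. By \eqref{vhat}, Chebyshev's inequality and a union bound over $\mathcal T$,
\[
T^{-1}\sum_tu_\tau(\hat v_t)=\E u_\tau(v)+O(\ell^CT^{-1/2}).
\]
Since $\E u_\tau(v)\ge c/\ell$ and $T^{-1}\sum_tv_t^2=O_p(1)$, it follows that
\begin{equation}\label{hhat}
\sum_t(\hat h_{\tau,t}-h_{\tau,t})^2(1+v_t^2)\le\ell^C.
\end{equation}
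By \eqref{et}, the vector $T^{-1}\sum_th_{\tau,t}\tilde{\bm f}_t$ has expectation $\bm\iota=(1,0,\dots,0)^\top$. Chebyshev's inequality and \eqref{hhat} then give $T^{-1}\sum_t\hat h_{\tau,t}\tilde{\bm f}_t=\bm\iota+O(\ell^CT^{-1/2})$. Consequently
\begin{align}
\hat\alpha_i+\frac1T\sum_t\hat h_{\tau,t}\hat\varepsilon_{it}
&=\alpha_i+\frac1T\sum_t\hat h_{\tau,t}\varepsilon_{it}+\Big(\bm\iota-\frac1T\sum_t\hat h_{\tau,t}\tilde{\bm f}_t\Big)^\top\bm\psi_i\nonumber\\
&=\alpha_i+\frac{d_i}T\sum_th_{\tau,t}v_tx_{it}+O(\ell^CT^{-1/2}).\label{numer}
\end{align}
The last step uses the Cauchy--Schwarz inequality with \eqref{squares} and \eqref{hhat}.

\emph{Step 4: the standard errors.} By \eqref{vhat} and \eqref{hhat}, $\sum_t(\hat h_{\tau,t}\hat v_t-h_{\tau,t}v_t)^2\le\ell^C$. Chebyshev's inequality, applied after truncation at $M$, gives
\[
T^{-1}\sum_th_{\tau,t}^2v_t^2=\bar\sigma_\tau^2+O(\ell^CT^{2/q-1}).
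\]
Thus $\hat\sigma_\tau/\bar\sigma_\tau=1+O(L^{-c})$.

By Step 2 and the Lipschitz bounds in Step 3, the root mean squares over $t$ of
\[
u_1(\hat v_t)\hat\varepsilon_{it}-u_1(v_t)\varepsilon_{it}\qquad\text{and}\qquad u_1(\hat v_t)\hat v_t-u_1(v_t)v_t
\]
are $O(\ell L/\sqrt T)=O(1/L)$. Also $T^{-1}\sum_tu_1(v_t)^2v_t^2\ge c$. Together with \eqref{squares}, this gives $\hat d_i/d_i=1+O(1/L)$. Combining the two ratios with \eqref{linear} and \eqref{numer} proves \eqref{expand}.\hfill$\Box$

\end{document}
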